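# A Short Convergence Proof for Compressed Gluon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed Gluon is a distributed Muon-type optimizer that applies momentum to a compressed, variance reduced gradient estimator. The errors of this estimator are correlated in time, and the convergence proof of Qian, Gaponov, Malinovsky and Richtárik sums all of their pairwise covariances. We show that it suffices to track one number, the correlation between the current error and its moving average. Two one-step identities then control the noise, and one telescoping inequality finishes the proof. This gives their main theorem under the same assumptions, with slightly smaller constants, from a single bound valid for all parameter values. The argument uses no outside lemma. It also applies to the variants with momentum variance reduction (MVR) and error feedback.

## 1 Introduction

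Muon (Jordan et al., 2024) has become an alternative to Adam-type methods for training large neural networks. Its step is a linear minimization oracle (LMO) over a norm ball, applied to a momentum vector (Kovalev, 2025). Gluon (Riabinin et al., 2025) gives each layer its own norm and radius. When the data are spread over $n$ workers, these methods are applied to

$$
\min_{X\in\mathcal S}\Big\{f(X):=\frac1n\sum_{\tau=1}^n f^\tau(X)\Big\},\qquad f^\tau(X):=\mathbb E_{\xi_\tau\sim\mathcal D_\tau}[f_{\xi_\tau}(X)]. \tag{1}
$$

Here $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_p$ is finite-dimensional. The layer $\mathcal S_i$ carries a Euclidean norm $\|\cdot\|_2$ and a second norm $\|\cdot\|_{(i)}$ with dual $\|\cdot\|_{(i)\star}$. The functions are continuously differentiable, and $\Delta^0:=f(X^0)-\inf f$ is finite.

**Compression.** Workers save communication by compressing their messages. Two standard classes of random maps on $\mathcal S_i$ are used.

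**Definition 1.1** (Unbiased compressor). $Q_i$ is unbiased with parameter $\omega\ge0$ if, for every $X\in\mathcal S_i$,

$$
\mathbb E\,Q_i(X)=X,\qquad \mathbb E\|Q_i(X)\|_2^2\le(\omega+1)\|X\|_2^2. \tag{2}
$$

**Definition 1.2** (Contraction compressor). $\mathcal C_i$ is a contraction with parameter $\delta\in[0,1]$ if $\mathbb E\|X-\mathcal C_i(X)\|_2^2\le(1-\delta)\|X\|_2^2$ for every $X\in\mathcal S_i$.

Gruntkowska et al. (2025) analyzed Muon with contraction compressors. Qian et al. (2026) then introduced Compressed Gluon. It combines Gluon with the estimator of VR-MARINA (Gorbunov et al., 2021), a compressed form of SARAH (Nguyen et al., 2017) and PAGE (Li et al., 2021). Their main result is their Theorem 2.6, from which they derive the rate and the communication cost of the method.

**Momentum with correlated errors.** The difficulty in that theorem is to measure how much momentum damps errors that persist over many steps. The original proof, the only one we know, unrolls the momentum and computes the covariance of every pair of errors. It bounds the resulting double sum by Lemma 5 of Qian et al. (2025), and needs a second computation when the estimator is never refreshed.

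Our proof draws on several known ideas. The split of the momentum error into drift and noise is due to Cutkosky and Mehta (2020). The LMO descent inequality appears in Kovalev (2025) and Riabinin et al. (2025), and the variance recursion for the estimator is that of PAGE and MARINA. The original proof uses all three. Potentials containing an unsquared error norm appear, for instance, in Sadiev et al. (2025). Recursions for second moments and cross moments are classical for linear time series; see Gallon and Jentzen (2026) for a related use with momentum. Our damping factor $\kappa$ is the classical variance ratio for an exponential moving average of a stationary AR(1) process (see Vermaat et al., 2008).

**Contributions.** 1) We prove Theorem 2.6 of Qian et al. (2026) in full from two short lemmas. Appendix A contains the entire proof, and Table 1 lists what it replaces.

2) All four cases of that theorem follow from one slightly sharper inequality, Theorem 2.7.

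3) As a byproduct, the same lemmas treat the three variants of the method. For MVR we recover the stated constants. For the two error feedback variants, one term is larger than stated by a factor of at most $\sqrt2$, for a reason given in Section 4.

*Table 1. The two proofs of Theorem 2.6. The parameter $q$ is the refresh probability.*

| Step | Qian et al. (2026) | This paper |
|---|---|---|
| Noise, $q>0$ | All pairwise covariances, then an imported double sum bound | The two identities (13) |
| Noise, $q=0$ | A second double sum and an arithmetico-geometric series | The same identities |
| Drift | Unrolling, then exchanging the order of summation | A one-step cancellation |

## 2 Compressed Gluon

We keep the assumptions of Qian et al. (2026) and their numbering. Each is required for all $X,Y\in\mathcal S$, all layers $i$ and all workers $\tau$, with nonnegative constants.

**Assumption 2.1.** $\|\nabla_if(X)-\nabla_if(Y)\|_{(i)\star}\le\big(L_i^0+L_i^1\|\nabla_if(X)\|_{(i)\star}\big)\|X_i-Y_i\|_{(i)}$.

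**Assumption 2.2.** $\|\nabla_if^\tau(X)-\nabla_if^\tau(Y)\|_2\le L_i\|X_i-Y_i\|_{(i)}$.

**Assumption 2.3.** $\mathbb E\,\nabla f_{\xi_\tau}(X)=\nabla f^\tau(X)$ and $\mathbb E\|\nabla_if_{\xi_\tau}(X)-\nabla_if^\tau(X)\|_2^2\le\sigma^2$.

**Assumption 2.4.** $\|X_i\|_{(i)\star}\le\rho\|X_i\|_2$.

**Assumption 2.5.** $\mathbb E\|\nabla_if_{\xi_\tau}(X)-\nabla_if_{\xi_\tau}(Y)-(\nabla_if^\tau(X)-\nabla_if^\tau(Y))\|_2^2\le\delta_i^2\|X_i-Y_i\|_{(i)}^2$.

**Algorithm 1** (Compressed Gluon; Qian et al., 2026). The inputs are $X^0$, a momentum factor $\beta\in[0,1)$, a probability $q\in[0,1]$, a batch size $B$, and numbers $\eta,t_1,\dots,t_p>0$. Put $\alpha:=1-\beta$. For $k=0,\dots,K-1$, perform the following steps on every layer $i$.

1. Draw a coin $u^k\sim\mathrm{Bernoulli}(q)$, shared by all workers and layers, except that $u^0=1$. With fresh samples from each $\mathcal D_\tau$, set
$$
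g_i^k=\begin{cases}\frac1{Bn}\sum_{\tau=1}^n\sum_{j=1}^B\nabla_if_{\xi^k_{\tau,j}}(X^k),&u^k=1,\\[2pt] g_i^{k-1}+y_i^k,&u^k=0,\end{cases} \tag{3}
$$
where $y_i^k:=\frac1n\sum_\tau Q_i(a_i^{\tau,k})$ and $a_i^{\tau,k}:=\nabla_if_{\xi_\tau^k}(X^k)-\nabla_if_{\xi_\tau^k}(X^{k-1})$.

2. Set $M_i^0=g_i^0$ and, for $k\ge1$,
$$
M_i^k=\beta M_i^{k-1}+\alpha g_i^k. \tag{4}
$$

3. Take the LMO step
$$
X_i^{k+1}\in\arg\min\big\{\langle M_i^k,X_i\rangle:\ \|X_i-X_i^k\|_{(i)}\le t_i\eta\big\}. \tag{5}
$$

As in the original analysis, the coins, the samples and the workers' compressors use independent randomness. The original pseudocode draws $u^k$ one iteration early in order to broadcast it, which does not change the law of the iterates.

Write

$$
A_i:=\sqrt{(\omega+1)\delta_i^2+\omega L_i^2},\qquad \mathcal G_K:=\min_{0\le k<K}\sum_{i=1}^pt_i\,\mathbb E\|\nabla_if(X^k)\|_{(i)\star}.
$$

The result to be proved is the following.

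**Theorem 2.6** (Qian et al., 2026). *Suppose that Assumptions 2.1–2.5 hold and that Algorithm 1 is run with compressors satisfying (2).*

*1. Let all $L_i^1=0$. For $0<q\le1$,*

$$
\begin{aligned}
\mathcal G_K\le{}&\frac{\Delta^0}{\eta K}+\frac{2\sum_it_i\rho\sigma}{\alpha K\sqrt{Bn}}+\frac{4\sqrt\alpha\sum_it_i\rho\sigma}{\sqrt{(2-\alpha)(\alpha+\beta q)}\sqrt{Bn}}\\
&+\frac{2\sqrt{2(1-q)\alpha}\sum_iA_it_i^2\rho\eta}{\sqrt{(2-\alpha)(\alpha+\beta q)}\sqrt{qn}}+\Big(\frac2\alpha+\frac12\Big)\sum_iL_i^0t_i^2\eta,
\end{aligned} \tag{6}
$$

*and for $q=0$,*

$$
\begin{aligned}
\mathcal G_K\le{}&\frac{\Delta^0}{\eta K}+\frac{2\sum_it_i\rho\sigma}{\alpha K\sqrt{Bn}}+\frac{2\sqrt2\sum_it_i\rho\sigma}{\sqrt{Bn}}\\
&+\frac{2\sqrt{2K}\sum_iA_it_i^2\rho\eta}{\sqrt n}+\Big(\frac2\alpha+\frac12\Big)\sum_iL_i^0t_i^2\eta.
\end{aligned} \tag{7}
$$

*2. For general $L_i^1$, let $\eta/\alpha\le\min_i1/(5L_i^1t_i)$, where $1/0:=\infty$. Then $(\frac2\alpha+\frac12)L_i^1t_i\eta\le\frac12$ for every $i$, and (6) and (7) hold with doubled right-hand sides.*

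We derive it from a single inequality. Define

$$
\begin{gathered}
s:=\frac{\sigma}{\sqrt{Bn}},\qquad D_i:=\frac{A_i^2t_i^2\eta^2}{n},\qquad V_i:=s^2+D_i\min\Big\{K,\frac{1-q}{q}\Big\},\\
\varphi:=\beta(1-q),\qquad \kappa:=\frac{\alpha(1+\varphi)}{(2-\alpha)(1-\varphi)}.
\end{gathered} \tag{8}
$$

The number $V_i$ will bound the mean squared error of $g_i^k$, and $\kappa$ is the factor by which momentum damps it.

**Theorem 2.7.** *Suppose that Assumptions 2.1–2.5 and (2) hold. For every $q\in[0,1]$ and $\eta>0$, Algorithm 1 satisfies*

$$
\begin{aligned}
&\frac1K\sum_{k=0}^{K-1}\sum_{i=1}^pt_i\big(1-\Gamma L_i^1t_i\eta\big)\,\mathbb E\|\nabla_if(X^k)\|_{(i)\star}\\
&\qquad\le\frac{\Delta^0}{\eta K}+\sum_{i=1}^pt_i\Big(\frac{2\rho s}{\alpha K}+2\rho N_i+\Gamma L_i^0t_i\eta\Big)
\end{aligned} \tag{9}
$$

*with $\Gamma=\frac{2\beta}{\alpha}+\frac12$ and $N_i=\sqrt{\kappa V_i}$.*

**Comparison with the original proof.** Let $\gamma^k$ be the error of $g_i^k$. Both proofs must bound its moving average $w^k=\beta w^{k-1}+\alpha\gamma^k$. Convexity gives only $\mathbb E\|w^k\|_2^2\le V_i$, which is too weak for (6) when $\alpha\ll q$. The original proof gains the missing factor by expanding $w^k$ over the whole past.

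We expand for one step only. The conditional mean of $\gamma^k$ is $(1-q)\gamma^{k-1}$, so the only cross term is a multiple of $\mathbb E\langle w^{k-1},\gamma^{k-1}\rangle$. This quantity obeys its own recursion with contraction factor $\varphi$. Since $\varphi\le\beta<1$, the case $q=0$ needs no separate treatment.

## 3 Compressed Gluon with MVR

The MVR variant, based on Cutkosky and Orabona (2019), computes $y_i^k$ at every $k\ge1$ and replaces (4) by

$$
M_i^k=\beta M_i^{k-1}+\alpha g_i^k+\beta y_i^k. \tag{10}
$$

**Theorem 3.1.** *Under Assumptions 2.1–2.5 and (2), this variant satisfies (9) with $\Gamma=\frac12$ and $N_i=\sqrt{\kappa V_i}+\sqrt{D_i/\alpha}$.*

If $\eta\le\min_i1/(L_i^1t_i)$, the factors $1-\Gamma L_i^1t_i\eta$ are at least $\frac12$. The bounds on $\sqrt{\kappa V_i}$ in Appendix A.2 therefore give Theorem D.1 of Qian et al. (2026) as stated.

## 4 Compressed Gluon with Error Feedback

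With contraction compressors, each worker stores what it has not yet sent (Seide et al., 2014). Starting from $e_i^{\tau,1}=0$, set for $k\ge1$

$$
y_i^{\tau,k}=\begin{cases}e_i^{\tau,k}+a_i^{\tau,k},&u^k=1,\\ \mathcal C_i(e_i^{\tau,k}+a_i^{\tau,k}),&u^k=0,\end{cases}\qquad e_i^{\tau,k+1}=e_i^{\tau,k}+a_i^{\tau,k}-y_i^{\tau,k}.
$$

The two error feedback variants use $y_i^k=\frac1n\sum_\tau y_i^{\tau,k}$ in Algorithm 1, with momentum (4) or (10).

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.5 hold, that each $\mathcal C_i$ is a contraction with parameter $\delta$, and that $\theta:=q+\delta-q\delta>0$. Put $\omega=0$ in (8), and let*

$$
R_i:=\frac{t_i\eta}{\theta}\sqrt{(1-\theta)(4L_i^2+2\theta\delta_i^2)}.
$$

*With $N_i$ replaced by $N_i+R_i$, the bound of Theorem 2.7 holds for momentum (4), and that of Theorem 3.1 holds for momentum (10).*

**Comparison with the original bounds.** Theorems 4.1 and F.1 of Qian et al. (2026) have $2L_i^2$ where $R_i$ has $4L_i^2$. We neither prove nor refute those two theorems with the smaller constant. It comes from their Lemma E.1, which bounds $\mathbb E\|e_i^{\tau,k}\|_2^2$ and does not hold as printed.

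To see this, take $n=p=1$, $f(x)=x^2/2$ with exact gradients, $q=\beta=0$, $t_1\eta=1$, $X^0=10$ and $\mathcal C_1(x)=x/2$, so that $\theta=3/4$. For $k\le5$ we have $X^k=10-k$ and $e^{k+1}=-(1-2^{-k})$. Hence $|e^6|^2=(31/32)^2$, which exceeds the claimed bound $8/9$. This affects neither their rates nor Theorem 2.6.

## References

Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. *ICML*, 2020.

Cutkosky, A. and Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

Gallon, D. and Jentzen, A. Strong error analysis for the stochastic momentum optimizer. arXiv:2608.04245, 2026.

Gorbunov, E., Burlachenko, K., Li, Z., and Richtárik, P. MARINA: Faster non-convex distributed learning with compression. *ICML*, 2021.

Gruntkowska, K., Gaponov, A., Tovmasyan, Z., and Richtárik, P. Error feedback for Muon and friends. arXiv:2510.00643, 2025.

Jordan, K., et al. Muon: An optimizer for hidden layers in neural networks. kellerjordan.github.io/posts/muon, 2024.

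Kovalev, D. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.

Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

Nguyen, L. M., Liu, J., Scheinberg, K., and Takáč, M. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

Qian, X., Rammal, H., Kovalev, D., and Richtárik, P. Muon is provably faster with momentum variance reduction. arXiv:2512.16598, 2025.

Qian, X., Gaponov, A., Malinovsky, G., and Richtárik, P. Communication-efficient Gluon in federated learning. arXiv:2604.10689, 2026.

Riabinin, A., Shulgin, E., Gruntkowska, K., and Richtárik, P. Gluon: Making Muon & Scion great again! arXiv:2505.13416, 2025.

Sadiev, A., Demidovich, Y., Sokolov, I., Malinovsky, G., Khirirat, S., and Richtárik, P. Improved convergence in parameter-agnostic error feedback through momentum. arXiv:2511.14501, 2025.

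Seide, F., Fu, H., Droppo, J., Li, G., and Yu, D. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

Stich, S. U., Cordonnier, J.-B., and Jaggi, M. Sparsified SGD with memory. *NeurIPS*, 2018.

Vermaat, T. M. B., van der Meulen, F. H., and Does, R. J. M. M. Asymptotic behavior of the variance of the EWMA statistic for autoregressive processes. *Statistics & Probability Letters*, 78(12):1673–1682, 2008.

## A Proofs for Compressed Gluon

Write $\|\cdot\|_\star$ for the dual norm of the layer at hand, and set

$$
r_i:=t_i\eta,\qquad G_i^k:=\nabla_if(X^k),\qquad \gamma_i^k:=g_i^k-G_i^k,
$$

$$
w_i^0:=0,\qquad w_i^k:=\beta w_i^{k-1}+\alpha\gamma_i^k.
$$

Let $\mathbb E_k$ denote expectation given iterations $0,\dots,k-1$, which determine $X^k$, and let $\mathrm{Var}_kZ:=\mathbb E_k\|Z-\mathbb E_kZ\|_2^2$. We regard $y_i^k$ as drawn at every $k\ge1$, whether or not it is used. By (5), $\|X_i^k-X_i^{k-1}\|_{(i)}\le r_i$. In particular, the iterates are bounded and all expectations below are finite.

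### A.1 Two Lemmas

**Lemma A.1.** *For $0\le k<K$, we have $\mathbb E\|w_i^k\|_2^2\le\kappa V_i$.*

*Proof.* Fix $i$ and drop it from the vectors. For $k\ge1$ and $a=a^{\tau,k}$, (2) and Assumptions 2.2, 2.3 and 2.5 give

$$
\mathrm{Var}_kQ_i(a)\le(\omega+1)\mathbb E_k\|a\|_2^2-\|\mathbb E_ka\|_2^2=(\omega+1)\mathrm{Var}_ka+\omega\|\mathbb E_ka\|_2^2\le nD_i.
$$

The workers are conditionally independent, so $\zeta^k:=y^k-(G^k-G^{k-1})$ satisfies

$$
\mathbb E_k\zeta^k=0,\qquad\mathbb E_k\|\zeta^k\|_2^2\le D_i. \tag{11}
$$

If $u^k=0$, then $\gamma^k=\gamma^{k-1}+\zeta^k$. If $u^k=1$, then $\gamma^k$ is a centered batch error with variance at most $s^2$, by Assumption 2.3. Hence

$$
\mathbb E_k\gamma^k=(1-q)\gamma^{k-1},\qquad\mathbb E_k\|\gamma^k\|_2^2\le qs^2+(1-q)\big(\|\gamma^{k-1}\|_2^2+D_i\big). \tag{12}
$$

Put $v_k:=\mathbb E\|\gamma^k\|_2^2$. Since $v_0\le s^2$, the second relation gives $v_k\le s^2+D_i\sum_{j=1}^k(1-q)^j\le V_i$.

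Now put $c_k:=\mathbb E\langle w^k,\gamma^k\rangle$ and $m_k:=\mathbb E\|w^k\|_2^2$. The first relation in (12) gives $\beta\,\mathbb E\langle w^{k-1},\gamma^k\rangle=\varphi c_{k-1}$. Substituting $w^k=\beta w^{k-1}+\alpha\gamma^k$, we obtain

$$
c_k=\varphi c_{k-1}+\alpha v_k,\qquad m_k=\beta^2m_{k-1}+2\alpha\varphi c_{k-1}+\alpha^2v_k. \tag{13}
$$

As $c_0=m_0=0$, induction gives first $c_k\le\alpha V_i/(1-\varphi)$ and then

$$
m_k\le\frac{\alpha^2V_i}{1-\beta^2}\Big(\frac{2\varphi}{1-\varphi}+1\Big)=\kappa V_i,
$$

where we used $1-\beta^2=\alpha(2-\alpha)$. ∎

The second lemma is deterministic. It uses only Assumption 2.1 and steps 2 and 3 of the algorithm.

**Lemma A.2.** *Let $\ell_i^k:=L_i^0+L_i^1\|G_i^k\|_\star$ and $\Gamma=\frac{2\beta}\alpha+\frac12$. Then*

$$
\sum_{k=0}^{K-1}\sum_ir_i\Big(\|G_i^k\|_\star-\Gamma\ell_i^kr_i-2\|w_i^k\|_\star\Big)\le\Delta^0+\frac2\alpha\sum_ir_i\|\gamma_i^0\|_\star.
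$$

*Proof.* Let $U=X^{k+1}-X^k$. By (5), $\langle M_i^k,U_i\rangle=-r_i\|M_i^k\|_\star$, and so

$$
\langle G_i^k,U_i\rangle\le-r_i\|M_i^k\|_\star+r_i\|M_i^k-G_i^k\|_\star\le-r_i\|G_i^k\|_\star+2r_i\|M_i^k-G_i^k\|_\star.
$$

Assumption 2.1 gives $\|\nabla_if(X^k+xU)-G_i^k\|_\star\le x\ell_i^kr_i$ for $x\in[0,1]$. Integrating $\langle\nabla f(X^k+xU),U\rangle$ over $x$ yields

$$
f(X^{k+1})-f(X^k)\le\sum_ir_i\Big(-\|G_i^k\|_\star+2\|M_i^k-G_i^k\|_\star+\tfrac12\ell_i^kr_i\Big). \tag{14}
$$

By (4), $M_i^k-G_i^k=w_i^k+b_i^k$, where the drift is defined by $b_i^0:=\gamma_i^0$ and $b_i^{k+1}:=\beta(b_i^k+G_i^k-G_i^{k+1})$. It satisfies

$$
\|b_i^{k+1}\|_\star-\|b_i^k\|_\star\le-\alpha\|b_i^k\|_\star+\beta\ell_i^kr_i.
$$

Multiply this by $2r_i/\alpha$, sum over $i$, and add (14), using $\|M_i^k-G_i^k\|_\star\le\|w_i^k\|_\star+\|b_i^k\|_\star$. The terms $\|b_i^k\|_\star$ on the right cancel. Thus $\Psi^k:=f(X^k)+\frac2\alpha\sum_ir_i\|b_i^k\|_\star$ satisfies

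$$
\sum_ir_i\Big(\|G_i^k\|_\star-\Gamma\ell_i^kr_i-2\|w_i^k\|_\star\Big)\le\Psi^k-\Psi^{k+1}.
$$

Sum over $k$ and use $\Psi^K\ge\inf f$. ∎

### A.2 Proofs of Theorems 2.7 and 2.6

*Proof of Theorem 2.7.* Assumption 2.4 and Jensen's inequality, together with $v_0\le s^2$ and Lemma A.1, give $\mathbb E\|\gamma_i^0\|_\star\le\rho s$ and $\mathbb E\|w_i^k\|_\star\le\rho\sqrt{\kappa V_i}$. Take expectations in Lemma A.2 and divide by $\eta K$. ∎

*Proof of Theorem 2.6.* We have $\Gamma\le\frac2\alpha+\frac12$, $1+\varphi\le2$ and $1-\varphi=\alpha+\beta q$. For $q>0$, it follows that

$$
\sqrt{\kappa V_i}\le\sqrt{\frac{2\alpha}{(2-\alpha)(\alpha+\beta q)}}\left(\frac{\sigma}{\sqrt{Bn}}+A_it_i\eta\sqrt{\frac{1-q}{qn}}\right).
$$

For $q=0$, we have $\kappa=1$ and $\sqrt{\kappa V_i}\le\sigma/\sqrt{Bn}+A_it_i\eta\sqrt{K/n}$. So the right-hand side of (9) is at most that of (6) or (7), respectively, term by term.

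In part 1, the left-hand side of (9) is at least $\mathcal G_K$. In part 2, we have $(\frac2\alpha+\frac12)L_i^1t_i\eta\le\frac{2+\alpha/2}{5}\le\frac12$, so it is at least $\mathcal G_K/2$. ∎

## B Proofs for the Variants

The proof of Lemma A.1 uses only two properties of the iterates: $X^k$ is determined by the past, and the steps have length at most $r_i$. Both hold for every variant, as does (14). We again drop the layer index from vectors.

### B.1 Proof of Theorem 3.1

By (10) and induction,

$$
M^k-G^k=\beta^k\gamma^0+w^k+z^k,\qquad z^0:=0,\quad z^k:=\beta(z^{k-1}+\zeta^k).
$$

By (11), $\mathbb E\|z^k\|_2^2\le\beta^2(\mathbb E\|z^{k-1}\|_2^2+D_i)$, so $\mathbb E\|z^k\|_2^2\le\beta^2D_i/(1-\beta^2)\le D_i/\alpha$. With Lemma A.1, this gives

$$
\mathbb E\|M^k-G^k\|_\star\le\rho\Big(\beta^ks+\sqrt{\kappa V_i}+\sqrt{D_i/\alpha}\Big). \tag{15}
$$

Insert (15) into the expectation of (14), sum over $k$ using $\sum_k\beta^k\le1/\alpha$, and divide by $\eta K$. ∎

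### B.2 Proof of Theorem 4.1

Put $\lambda:=\sqrt{1-\theta}=\sqrt{(1-q)(1-\delta)}$ and $x_k:=\mathbb E\|e^{\tau,k}\|_2^2$. Then

$$
x_{k+1}\le\lambda^2\Big(\mathbb E\|e^{\tau,k}+\mathbb E_ka^{\tau,k}\|_2^2+\delta_i^2r_i^2\Big)\le\lambda x_k+\lambda^2r_i^2\Big(\frac{L_i^2}{1-\lambda}+\delta_i^2\Big).
$$

The first inequality uses the reset at $u^k=1$, Definition 1.2 and Assumption 2.5. The second uses Assumption 2.2 and the convexity bound $\lambda\|e+h\|_2^2\le\|e\|_2^2+\frac{\lambda}{1-\lambda}\|h\|_2^2$. Since $x_1=0$ and $1-\lambda\ge\theta/2$, we get $x_k\le R_i^2$.

Let $e^k$ and $a^k$ be the averages over workers, so that $\mathbb E\|e^k\|_2\le R_i$. As in Stich et al. (2018) and Qian et al. (2026), add the stored error back and set $\tilde g^k:=g^k+e^{k+1}$. This sequence obeys (3) with $a^k$ in place of $y^k$, that is, without compression. Lemma A.1 with $\omega=0$ therefore applies to the moving average $\tilde w^k$ of $\tilde g^k-G^k$.

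For momentum (4), we have $\tilde w^k-w^k=\sum_{j=1}^k\alpha\beta^{k-j}e^{j+1}$, and the weights sum to at most one. Hence $\mathbb E\|w^k\|_\star\le\rho(\sqrt{\kappa V_i}+R_i)$, and Lemma A.2 gives the claim.

For momentum (10), the identity $y^k+e^{k+1}-e^k=a^k$ shows that $M^k+e^{k+1}$ obeys (10) with $(\tilde g^k,a^k)$ in place of $(g^k,y^k)$. So $M^k+e^{k+1}$ satisfies (15) with $\omega=0$, and $M^k$ satisfies it with the extra term $\rho R_i$. Conclude from (14) as in Appendix B.1. ∎
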